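# COLUMN-CIRCULAR SUBSETS SELECTION WITH A FIXED NUMBER OF SUBSET SIZES: ALGORITHMS AND FORMULATION SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted column-circular problems with $m$ elements and $n$ subsets are usually solved by cutting the circle at many points, which takes quadratic time in the worst case. We ask what happens when the subsets have only $d$ different sizes, where $d$ is fixed and the sizes themselves are arbitrary. Let $D=d$ for set partitioning, and $D=d+1$ for set packing, set covering and the subsets-selection problem of Boctor and Renaud. Given the circular order, we solve these problems in $O(m+n\log n)$ time if $D\le 2$ and in $O(m+n^{2-1/D})$ time if $D\ge3$. For every $D\ge3$, we prove that the smallest linear formulations of the partitioning, packing and covering polyhedra have worst-case size $\Theta(n^{2-1/D})$. Packing arcs of just two lengths, for example, has exponent exactly $5/3$. The lower bound is unconditional. It also applies to cost-independent decompositions into interval sub-problems, but it is not a bound on arbitrary algorithms.

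Key words: Circular arcs, Extended formulations, Separators, Set-covering, Set-packing, Set-partitioning.

## 1- Introduction

Let the *elements* be the residues modulo $m$, arranged on a circle, and let *point* $i$ be the boundary between elements $i-1$ and $i$. The *arc* from point $a$ to point $a+\ell$ is the subset $\{a,\dots,a+\ell-1\}$. Its *length* is $\ell$, where $1\le \ell<m$. We are given $n$ distinct arcs $M_1,\dots,M_n$, each by its first point and its length, and $A$ is the element-arc incidence matrix. We allow identical rows, since merging them would change the lengths. Thus $m$ may be much larger than $n$.

For real vectors $c,u,v$, the column-circular subsets-selection problem (CCSSP) of Boctor and Renaud [1] is

$$\min\{cx+uy+vz \mid x,y \text{ binary},\ z\ge0,\ Ax+y-z=\mathbf 1\}.\tag{1}$$

Suitable penalties $u$ and $v$ turn (1) into set partitioning ($Ax=\mathbf 1$), set packing ($Ax\le\mathbf 1$) or set covering ($Ax\ge\mathbf 1$). Let $P_{\rm part}$, $P_{\rm pack}$ and $P_{\rm cov}$ be the convex hulls of the non-negative integer solutions of these three systems. In particular, $P_{\rm pack}$ is the stable set polytope of a circular-arc graph. The *extension complexity* of a polyhedron $P$ is the least number of inequalities in a linear system, with any additional variables and equations, whose solution set projects linearly onto $P$.

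The last section of [1] saves work when the arcs are short. Our question is how much can be saved when they may be long, but have **at most $d$ different lengths**. Put

$$D=d\ \text{ for partitioning},\qquad D=d+1\ \text{ for packing, covering and the CCSSP}.$$

Throughout, $d$ is fixed, hidden constants depend only on $d$, and arithmetic operations have unit cost. We prove three results.

1. If $D\ge3$, each problem can be solved in $O(m+n^{2-1/D})$ time (Propositions 3 and 5).
2. If $D\le2$, each problem can be solved in $O(m+n\log n)$ time (Proposition 6).
3. If $D\ge3$, the largest extension complexity of $P_{\rm part}$, $P_{\rm pack}$ or $P_{\rm cov}$, over instances with at most $n$ arcs and $d$ lengths, is $\Theta(n^{2-1/D})$ (Propositions 7 and 9).

For plain packing and covering, the term $m$ can be omitted from the running times.

## 2- Applications and earlier work

Few lengths arise naturally. A cyclic roster may offer shifts at many starting times and prices, while the labour agreement allows only two or three durations. Cyclic staffing with circular matrices goes back at least to Bartholdi et al. [2]. In the petal method for vehicle routing (Ryan et al. [3]), routes serve consecutive customers. With unit demands and fully loaded vehicles of $d$ capacities, route selection is a partitioning problem with $d$ lengths.

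Boctor and Renaud [1] solve partitioning in $O(mn)$ time and packing in $O(mn+m^2)$ time. They solve (1) in $O(m^3+m^2n)$ time, provided that some optimal solution has a point interior to none of its arcs. Atallah et al. [4] solve weighted covering in $O(\mu n+n\log n)$ time, where $\mu$ is the least number of arcs over a place on the circle. Weighted packing can be solved in $O(n^2)$ time [5], and unweighted packing in $O(n\log n)$ time [6].

The weighted bounds are at least quadratic even for the $m$ arcs of length $\lfloor m/3\rfloor$. We know of no earlier subquadratic bound for a fixed number of arbitrary lengths, and of no earlier determination of the formulation size in this setting. We do not need the proviso of [1], but we do not claim its removal as new, since it follows from [4] and the substitution in Section 4.2.

The proofs borrow several ideas. The separator of Section 3 adapts the smallest-ball argument for geometric separators (Smith and Wormald [7], Har-Peled [8]). The case $D\le2$ is an application of Klein's planar shortest-path algorithm [9]. In Section 5, the encoding of a clique on $2D-1$ vertices by cyclic windows of length $D$ comes from Lincoln et al. [10]; see also Fu et al. [11]. Laying out constraints in a $D$-dimensional grid is in the spirit of Marx and Sidiropoulos [12], and the valid inequalities we use are those of Fiorini et al. [13].

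## 3- Problem Decomposition

Consider the network whose nodes are the $m$ points. Each arc gives a directed *chord* from its first point to its last, with *displacement* equal to its length. There are also *forward steps* $i\to i+1$ and *backward steps* $i+1\to i$, with displacements $1$ and $-1$.

A *tour* is a closed walk of total displacement $m$ that uses at least one chord. For partitioning we forbid steps, so that tours correspond exactly to partitions. In the other problems the steps act as one more length, which explains the definition of $D$.

A *sub-problem* is a pair $(p,J)$, where $J$ is a set of arcs and $p$ is an endpoint of one of them. Its *size* is $|J|$. It *contains* a tour if the tour visits $p$ and all its chords come from $J$. A list of sub-problems is *complete* if every tour is contained in one of them. Completeness does not depend on the costs.

In this section $D\ge2$. For packing, covering and the CCSSP, let $\ell_1,\dots,\ell_{D-1}$ be the lengths and put $h=1$. For partitioning, call the lengths $\ell_1,\dots,\ell_{D-1},h$.

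For a set $V$ of points, define an undirected graph $G(V)$ on $V$. Join $p$ to $p+\ell_i$ whenever both are in $V$. Also join $p$, by a *link*, to the first point of $V$ in the sequence $p+h,p+2h,\dots$

**Proposition 1**: There are constants $\varepsilon>0$ and $N_0$ with the following property. Every set $V$ of $N\ge N_0$ points has a partition $X,S,Y$ such that $G(V)$ has no edge between $X$ and $Y$, and

$$|X|,|Y|\le(1-\varepsilon)N,\qquad |S|=O(N^{1-1/D}).$$

After $O(m)$ preprocessing independent of $V$, the partition can be found in $O(N^{2-1/D})$ time.

**Proof**: All sums of sets are taken in $\mathbb Z_m$. Let $g=\gcd(h,m)$, and let $H$ be the subgroup generated by $h$. List the points coset by coset, as $t+ih$ for $t=0,\dots,g-1$ and, within each $t$, for $i=0,\dots,m/g-1$. The preprocessing tabulates positions in this list.

Consider the increasing chain formed by the sets

$$\{ih:|i|\le j\}\quad(0\le j\le \lfloor m/(2g)\rfloor),$$

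the last of which is $H$, followed by the sets

$$H+\{-j,\dots,j\}\quad(1\le j\le\lfloor g/2\rfloor).$$

The chain begins with $\{0\}$ and ends with $\mathbb Z_m$. For a member $T$ other than the first, let $T^-$ be its predecessor. Put $T'=\{0,h,\dots,(j-1)h\}$ or $T'=H+\{0,\dots,j-1\}$, according to the type of $T$. Then:

- $T'-T'=T^-$;
- three translates of $T'$ cover $T$;
- every translate of $T'$ is a union of at most two intervals of the list;
- at most two links leave any translate of $T$.

The last property holds because links join the points of $V$ within each coset in cyclic order.

Define

$$B_t=\Big\{\sum_{i=1}^{D-1} k_i\ell_i:\ k_i\in\mathbb Z,\ |k_i|\le t\Big\},\qquad s=\Big\lceil \frac{N}{2\cdot3^D}\Big\rceil .$$

Let $r$ be the largest integer with $2r(4r+1)^{D-1}<s$. For large $N$ we have $r\ge1$ and $r=\Theta(N^{1/D})$.

Mark every $r$-th point of $V$ in list order. Choose a marked point $p$ and a member $T$ of the chain such that $p+B_{2r}+T$ holds at least $s$ points of $V$, with $T$ as early as possible over all marked points. Since $|B_{2r}|<s$, we have $T\ne\{0\}$.

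We claim that every translate of $B_r+T'$ holds fewer than $s$ points of $V$. If it contains a marked point $p'$, it lies inside $p'+B_{2r}+T^-$, and the claim follows from the choice of $T$. Otherwise it is a union of at most $2|B_r|$ intervals of the list, each with fewer than $r$ points of $V$, and the claim follows from the choice of $r$.

Put $U_t=p+B_t+T$. The set $U_{3r}$ is covered by $3^D$ translates of $B_r+T'$. Therefore

$$s\le |V\cap U_{2r}|\le|V\cap U_{3r}|\le3^D(s-1)\le N/2.$$

Choose $t\in\{2r,\dots,3r-1\}$ such that $U_{t+1}\setminus U_t$ holds at most $N/r$ points of $V$. Let $X=V\cap U_t$, let $S$ consist of the neighbours of $X$ outside $X$, and let $Y$ be the rest. Then $|X|\le N/2$ and $|Y|\le N-s$. Each point of $S$ either lies in $U_{t+1}\setminus U_t$, or is reached by a link leaving one of the $|B_t|$ translates of $T$ that form $U_t$. Hence

$$|S|\le N/r+2(6r+1)^{D-1}=O(N^{1-1/D}).$$

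For the running time, first sort $V$ in list order. Given $p$ and $t\le3r$, we can generate and sort $p+B_t$ in $O(r^{D-1}\log (r+1))=O(N)$ time. For $p'\in V$, the earliest $T$ with $p'\in p+B_t+T$ is determined by the nearest point of $p+B_t$ in the cyclic order of the coset of $p'$. If that coset has no such point, it is determined by the nearest coset that has one. Scanning the two sorted lists gives all these values in $O(N)$ time, and linear-time selection gives the $s$-th smallest.

We do this for at most $N/r$ marked points with $t=2r$, and then for $r+1$ values of $t$ with the chosen point. The total is $O(N^2/r+rN)=O(N^{2-1/D})$. □

The following recursive procedure, called *Algorithm 1*, is started with $J$ equal to the set of all arcs.

1. Let $V$ be the set of endpoints of $J$. If $|V|<N_0$, output $(p,J)$ for every $p\in V$ and return.
2. Find $X,S,Y$ by Proposition 1, and output $(p,J)$ for every $p\in S$.
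3. Recurse on the arcs of $J$ with both endpoints in $X$, and on those with both endpoints in $Y$.

**Proposition 2**: For $D\ge2$, Algorithm 1 produces a complete list of total size $O(n^{2-1/D})$ in $O(m+n^{2-1/D})$ time.

**Proof**: Take a tour whose chords come from $J$. Between successive visits to $V$, it uses either a single chord or only steps. In both cases the two visited points are equal or adjacent in $G(V)$. (For partitioning, a chord of length $h$ is a link.) The visited points of $V$ therefore induce a connected subgraph. Either one of them is in $S$, or they all lie in $X$, or they all lie in $Y$. Completeness follows by induction.

Write $\gamma=2-1/D$. A call with $N$ endpoints has $|J|\le dN$, so its own work and output are $O(N^\gamma)$. Its two recursive calls have $N_1+N_2\le N$ and $N_1,N_2\le(1-\varepsilon)N$. Thus

$$N_1^\gamma+N_2^\gamma\le(1-\varepsilon)^{\gamma-1}N^\gamma .$$

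The bounds for successive levels of the recursion decrease geometrically, and initially $N\le2n$. □

## 4- Solution Techniques

We sort the endpoints around the circle once in each call of Algorithm 1. Their order starting from any point $p$ is then available in $O(|J|)$ time.

### 4.1- The set-partitioning and set-packing problems

To solve $(p,J)$, discard the arcs having $p$ in their interior and open the circle at $p$. As in [1], what remains is a shortest path problem in an acyclic network. Its nodes are the endpoints of $J$, with $p$ appearing at both ends. For packing, consecutive nodes are also joined by edges of cost zero.

**Proposition 3**: For $D\ge2$, partitioning and packing can be solved in $O(m+n^{2-1/D})$ time.

**Proof**: Every solution of a sub-problem is feasible on the circle. Conversely, a partition is a tour, and a non-empty packing becomes one when forward steps are added over the uncovered elements. Such a tour moves only forward and goes round once, so no point it visits is interior to one of its arcs. It is therefore a solution of any sub-problem containing it. Each sub-problem takes $O(|J|)$ time, and Proposition 2 applies. □

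### 4.2- The set-covering and subsets-selection problems

Substitute $z=Ax+y-\mathbf 1$ in (1). Up to an additive constant, the problem becomes

$$\min\{c'x+u'y\mid x,y\text{ binary},\ Ax+y\ge\mathbf 1\},\tag{2}$$

where $c'_j=c_j+\sum_{i\in M_j}v_i$ and $u'_i=u_i+v_i$. Prefix sums give these costs in $O(m+n)$ time. A variable of negative cost can be given cost zero and set to 1 afterwards. We may therefore assume that (2) asks for a cheapest cover by arcs and singletons with non-negative costs.

Give chord $j$ the cost $c'_j$, the forward step over element $i$ the cost $u'_i$, and every backward step the cost zero.

**Proposition 4**: Every closed walk of displacement $m$ yields a solution of (2) of no greater cost. Every inclusion-minimal solution yields such a walk of equal cost, which uses each selected arc or singleton once.

**Proof**: A walk of displacement $m$ passes forward over every element. Its chords and forward steps thus form a cover.

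Conversely, unroll a minimal cover with $f$ members onto the integers. This gives intervals $[a_i,b_i)$, $i\in\mathbb Z$, ordered by first point, with $a_{i+f}=a_i+m$. None contains another, and together they cover the line. Consequently

$$a_i<a_{i+1}\le b_i<b_{i+1}.\tag{3}$$

For $i=1,\dots,f$, move from $a_i$ to $b_i$ by the corresponding chord or forward step, and then step backward to $a_{i+1}$. □

Here we solve $(p,J)$ by opening the circle at $p$ and covering the resulting line with singletons and arcs of $J$. An arc having $p$ in its interior is now broken into two *pieces*, each available at the full cost of the arc. Every other arc is a single piece.

**Proposition 5**: The CCSSP with arbitrary real costs, and in particular set covering, can be solved in $O(m+n^{2-1/D})$ time.

**Proof**: A solution of a sub-problem gives a cover of the circle of no greater cost.

Now take a minimal optimal cover. The cover consisting only of singletons can be checked separately. Any other gives a tour by Proposition 4, and this tour is contained in some listed $(p,J)$. Unrolled from $p$ to $p+m$, it passes forward over every element of $[p,p+m)$. Each chord it traverses meets this line in at most one piece. The value of that sub-problem is therefore optimal for (2).

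It remains to solve a sub-problem in $O(|J|)$ time. The elements between consecutive endpoints of $J$ belong to the same pieces, so their singletons can be merged into one interval, priced by prefix sums. This leaves $O(|J|)$ intervals. Regard them as closed real intervals, and add $[p-1,p]$ and $[p+m,p+m+1]$ at cost zero. A cheapest cover is a cheapest path between these two in the interval graph. Atallah et al. [4] find such a path in linear time, given non-negative interval weights and sorted endpoints. Proposition 2 completes the proof. □

### 4.3- The planar cases

We use the following theorem of Klein [9]. In a plane directed graph of size $\nu$ with non-negative edge costs, $O(\nu\log\nu)$ preprocessing allows the distance from any node on a fixed face to any other node to be found in $O(\log\nu)$ time.

**Proposition 6**: Partitioning with at most two lengths can be solved in $O(m+n\log n)$ time. So can packing, covering and the CCSSP with one length.

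**Proof**: For the last three problems, use the network and costs of Section 4.2. For partitioning, use only chords. Make their costs non-negative by adding $K|M_j|$ to $c_j$ for a large $K$, which adds $Km$ to every partition.

Unroll the network onto the integers and retain the nodes $1,\dots,2m$. For each forward edge $\omega$ from $a\le0$ to $b\ge1$, add a *source* $\sigma_\omega$ and an edge $\sigma_\omega\to b$ with the cost of $\omega$.

The optimal value is the least distance from a source $\sigma_\omega$ to its corresponding node $a+m$. Indeed, every such path gives a closed walk of displacement $m$ on the circle. Conversely, number the members in (3) of an optimal partition or minimal optimal cover so that $a_1\le0<a_2$. After its first edge, the walk of Proposition 4 stays in $\{1,\dots,2m\}$ and ends at $a_1+m$.

Only the copies of arc endpoints and of the points $0$ and $1$ are needed as nodes. Steps between consecutive retained nodes can be merged into one forward and one backward edge. The resulting graph has size $O(n)$.

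We next draw the unrolled network on a cylinder, with node $p$ at height $p$.

- With one length $\ell$, use the cylinder $(\mathbb R/\ell\mathbb Z)\times\mathbb R$. Steps follow the helix $t\mapsto(t\bmod\ell,t)$, and chords are vertical segments between successive turns.
- For partitioning with lengths $\ell,\ell'$, let $g=\gcd(\ell,\ell')$ and treat each residue $\rho$ modulo $g$ separately. Use the square grid on the cylinder $\mathbb R^2/\mathbb Z(\ell'/g,-\ell/g)$, with height $\rho+\ell\xi_1+\ell'\xi_2$ at $(\xi_1,\xi_2)$. Grid nodes correspond bijectively to the integers congruent to $\rho$, and chords are grid edges.

Neither drawing has crossings. Cut at height $1/2$, and place $\sigma_\omega$ where $\omega$ meets the cut. This shows that our graph has a plane embedding with all sources on one face. Such an embedding can be computed in linear time by temporarily joining a new node to all sources and applying [14]. Klein's theorem, applied to each component, gives the $O(n)$ distances. One more shortest path computation recovers a solution. □

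For plain packing and covering, $h=1$ and the penalties are uniform. No table of positions or prefix sums is then required, so the term $m$ disappears from Propositions 3, 5 and 6.

### 4.4- Linear formulations

**Proposition 7**: A complete list of total size $\Sigma$ gives a formulation of the corresponding polyhedron $P_{\rm part}$, $P_{\rm pack}$ or $P_{\rm cov}$ with $O(\Sigma+n)$ inequalities. Hence, for $D\ge2$, its extension complexity is $O(n^{2-1/D})$.

**Proof**: For each $(p,J)$, write the constraints of the interval problem of Section 4.1 or 4.2, omitting the added singletons in the covering case. Delete repeated rows and bound each variable between 0 and 1. The system has $O(|J|)$ inequalities. It defines an integral polytope, because interval matrices are totally unimodular.

Map this polytope to $\mathbb R^n$ by letting $x_j$ be the sum of the variables that represent arc $j$, or zero if there are none. By the proof of Proposition 3, the convex hull of the images is $P_{\rm part}$ or $P_{\rm pack}$.

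For covering, every image lies in $P_{\rm cov}$. The unrolling argument in Proposition 5 shows that every minimal cover is coordinatewise at least some point of an image. Thus $P_{\rm cov}$ is the convex hull of the images plus $\mathbb R^n_+$.

Finally, by Balas [15], the convex hull of polytopes described by $r_1,r_2,\dots$ inequalities has extension complexity at most $\sum_i(r_i+1)$. □

## 5- The Total Size of the Sub-problems to be Solved

We now show that, for $D\ge3$, no complete list and no other linear formulation improves the exponent $2-1/D$. Put $k=2D-1$, and call $0,\dots,q-1$ the *labels*.

**Proposition 8**: Let $D\ge3$ and $q\ge2$. For each of $P_{\rm part}$, $P_{\rm pack}$ and $P_{\rm cov}$, there is an instance with $d$ lengths and $m,n=\Theta(q^D)$ whose polyhedron has a bounded face $Q$ with the following properties.

(i) The vertices of $Q$ are binary vectors $x^\alpha$, indexed by $\alpha\in\{0,\dots,q-1\}^k$.

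(ii) For all $i\ne j$ and all labels $\beta,\beta'$, the indicator of $(\alpha_i,\alpha_j)=(\beta,\beta')$ is an affine function of $x^\alpha$.

**Proof**: We build a periodic network in $\mathbb Z^D$ and then map it onto the circle.

*A periodic word.* Let $(w_t)_{t\in\mathbb Z}$ have period $D^2$. One period consists of $D$ copies of $1,2,\dots,D-1$, followed by $D,D+1,\dots,2D-1$. *Window* $t$ consists of the positions $t-D+1,\dots,t$.

The word contains $1,\dots,2D-1,1,\dots,D-1$ as a consecutive block. Any two letters are at cyclic distance at most $D-1$ modulo $2D-1$, so they occur together in some window.

Call a labelling of a window *consistent* if equal letters in it have equal labels. Within the period described above, successive occurrences of a letter are $D-1$ positions apart and so share a window. Hence the $D^2$-periodic label sequences with all windows consistent are exactly the sequences $\lambda_t=\alpha_{w_t}$.

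*The network.* Let $e_0,\dots,e_{D-1}$ be the unit vectors. Their subscripts, and coordinate numbers, are read modulo $D$. Define $O_t$ for $t\in\mathbb Z$ by

$$O_0=0,\qquad O_{t+1}=O_t+e_{t+2}+2q\,e_{t+1}.$$

For each $t$ and all labels $\lambda_{t-D+1},\dots,\lambda_{t-1}$, form a *wire of stage* $t$. This is the directed path through the lattice points

$$O_t+\sum_{i=t-D+1}^{t-1}2\lambda_ie_i+\theta e_t,\qquad \theta=-2q,\dots,2q-2.$$

For each consistent labelling $\lambda_{t-D+1},\dots,\lambda_t$ of window $t$, add a *turn*. This is the unit edge in direction $e_{t+2}$ that leaves the above wire at $\theta=2\lambda_t$. Its head lies on the wire of stage $t+1$ with labels $\lambda_{t-D+2},\dots,\lambda_t$, at $\theta=2\lambda_{t-D+1}-2q$. Turns thus enter a wire at negative $\theta$ and leave it at non-negative $\theta$, so every entry leads to every exit.

Distinct wires have no common node, as three cases show.

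- Two wires of the same stage differ in a coordinate that is constant on both.
- For stages $t$ and $t+1$, consider coordinate $t+2$. Since $D\ge3$, neither wire runs in this direction. Relative to $O_t$, the coordinate is even on the first wire and odd on the second.
- For stages $t$ and $t'\ge t+2$, consider coordinate $t+1$ relative to $O_t$. On the first wire it is at most $2q-2$. On the second it is at least $2q$, because all nodes there are coordinatewise at least $O_{t'-1}\ge O_{t+1}$.

Put $\Lambda=D(2q+1)$. Then $O_{t+D^2}=O_t+\Lambda\mathbf 1$, and the network is invariant under translation by $\Lambda\mathbf 1$. Let $\Gamma$ be its quotient under this translation. It has $\Theta(q^D)$ edges in each direction.

Every directed cycle of $\Gamma$ lifts to a path from some $\xi$ to $\xi+j\Lambda\mathbf 1$ with $j\ge1$. Call the cycle *short* if $j=1$. A short cycle takes one turn at each of the $D^2$ stages, and consecutive turns agree on their common labels. Short cycles therefore correspond bijectively to the vectors $\alpha$. The indicator in (ii) is a sum of turn variables, taken at one window containing the letters $i$ and $j$.

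*The map to the circle.* Let $\eta=-1$ for covering and $\eta=1$ otherwise. Put

$$R=3\Lambda,\qquad \varphi(\xi)=\eta\,\xi_0+\sum_{i=1}^{D-1}R^i\xi_i,\qquad m=\varphi(\Lambda\mathbf 1)=\Theta(q^D).$$

We claim that $\varphi$ modulo $m$ is injective on the nodes of $\Gamma$. Take representatives $\xi,\xi'$ from stages $1,\dots,D^2$. They lie in $[0,\Lambda+2q]^D$, and $2q<\Lambda/3$. With $L=R+\dots+R^{D-1}\ge5$, we get

$$|\varphi(\xi-\xi')|<\tfrac43\Lambda(L+1)\le2\Lambda(L-1)\le2m.$$

If $\varphi(\xi-\xi')=jm$, then $|j|\le1$. The vector $\xi-\xi'-j\Lambda\mathbf 1$ is then mapped to zero, and all its entries are smaller than $R$ in absolute value. Reducing modulo $R$, one coordinate at a time, shows that it is the zero vector. This proves the claim.

An edge of $\Gamma$ in direction $e_i$, $1\le i\le D-1$, becomes a chord of length $R^i<m$. Let $A$ be the matrix of these arcs. An edge in direction $e_0$ becomes a step of displacement $\eta$. Let $F$ be the set of elements passed over by these steps, and consider the integer solutions of

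$$Ax+\eta z=\mathbf 1,\qquad x,z\ge0,\qquad z_i=0\ \ (i\notin F).\tag{4}$$

Read $z_i$ as the flow on the step over element $i$. Subtracting consecutive rows shows that $(x,z)$ is a circulation in $\Gamma$. Adding all rows shows that its total displacement is $m$. It decomposes into directed cycles, each with displacement $jm$ for some $j\ge1$, so it is a single short cycle. Conversely, a short cycle makes one net forward passage over every element, and hence satisfies (4).

For partitioning, append the singletons $\{i\}$, $i\in F$, as columns. There are then $D$ lengths, and (4) describes all partitions.

For packing and covering, keep $A$, which has $D-1$ lengths. Take the face on which $(Ax)_i=1$ for all $i\notin F$. Its integer points are the $x$-parts of the solutions of (4), and $z=\eta(\mathbf 1-Ax)$ is affine in $x$. Properties (i) and (ii) follow in all three cases. □

**Corollary 8.1**: Let $D\ge3$ and $\gamma\ge1$. An $O(m+n^\gamma)$ algorithm for partitioning, packing or covering with $d$ lengths gives an $O(q^{\gamma D})$ algorithm for finding a minimum-weight $k$-clique in an edge-weighted complete $k$-partite graph with parts of size $q$.

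**Proof**: Put the weights between parts $i$ and $j$ on the turns of one window containing both letters. For packing and covering, also put a large cost on $z_i$ for $i\notin F$, and substitute $z=\eta(\mathbf 1-Ax)$ using prefix sums. The construction takes $O(q^D)$ time. □

The next proof uses two classical theorems. A *rectangle* is a Cartesian product of two sets. A *sunflower* is a family of distinct sets whose pairwise intersections all coincide.

- Yannakakis [16]: Let a polytope have extension complexity $r$, and take any family of affine functions that are non-negative on it. The pairs (function, vertex) with positive value form a union of at most $r+1$ rectangles.
- Erdős and Rado [17]: Any family of more than $k!\,p^k$ distinct $k$-sets contains a sunflower with $p+1$ members.

**Proposition 9**: For $D\ge3$, the polyhedra of Proposition 8 have extension complexity $\Omega(q^{2D-1})=\Omega(n^{2-1/D})$.

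**Proof**: A face is obtained by adding equations, so it suffices to bound the extension complexity $r$ of $Q$.

Identify $\alpha$ with the $k$-set $\{(i,\alpha_i):1\le i\le k\}$. For $Z\subseteq\{1,\dots,k\}\times\{0,\dots,q-1\}$, the quantity

$$(|\alpha\cap Z|-1)^2$$

is a linear combination of the indicators in (ii). It therefore defines an affine function that is non-negative on $Q$. Consequently, the pairs $(Z,\alpha)$ with $\alpha\cap Z=\emptyset$ are covered by $r+1$ rectangles, none of which contains a pair with $|\alpha\cap Z|=1$.

Fix one such rectangle $\mathcal Z\times C$, and choose $Z$ uniformly among all subsets of the ground set. Suppose that $\alpha\in C$ forms a sunflower with $p$ other members of $C$. Their parts outside $\alpha$ are non-empty and pairwise disjoint. Conditional on $\alpha\cap Z=\emptyset$, each of these members meets $Z$ in exactly one element with probability at least $2^{-k}$, independently of the others. If this happens for any of them, then $Z\notin\mathcal Z$. Thus

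$$\Pr[Z\in\mathcal Z,\ \alpha\cap Z=\emptyset]\le2^{-k}(1-2^{-k})^{p}.\tag{5}$$

For $j\ge1$, let $p_j\ge0$ be the largest integer with $k!\,p_j^k<j$. Remove the members of $C$ one at a time. When $j$ members remain, remove one that lies in a sunflower with $p_j+1$ members. Summing (5) gives

$$\sum_{\alpha\in C}\Pr[Z\in\mathcal Z,\ \alpha\cap Z=\emptyset]\le2^{-k}\kappa,\qquad \kappa=\sum_{j\ge1}(1-2^{-k})^{p_j}.$$

Since $p_j\ge(j/k!)^{1/k}-1$, the number $\kappa$ is finite and depends only on $k$.

On the other hand, the sum of $\Pr[\alpha\cap Z=\emptyset]$ over all $\alpha$ is $2^{-k}q^k$. Hence $(r+1)\kappa\ge q^k$. □

For a prescribed bound on the number of arcs, take the largest admissible $q$. Propositions 7 and 9 then give the third result of the introduction. Together with Proposition 2, they also give the following.

**Corollary 9.1**: For $D\ge3$, the least total size of a complete list of sub-problems is $\Theta(n^{2-1/D})$ in the worst case.

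The same exponent governs dynamic programming. By a *fixed recursion* for $A$ we mean a sequence of additions and binary minima that computes the optimal value for every real cost vector $c$. Its operands may be costs, zero or earlier results.

**Corollary 9.2**: For $D\ge3$, the shortest fixed recursion for packing, or for a feasible partitioning instance, has $\Theta(n^{2-1/D})$ operations in the worst case.

**Proof**: Section 4.1 gives such a recursion once unreachable nodes are removed.

For the lower bound we use the known passage from recursions to formulations (see Martin et al. [18]). Introduce a variable $\tau$ for each operation, with operands $\tau',\tau''$. Impose $\tau\le\tau'+\tau''$ for an addition, and $\tau\le\tau'$, $\tau\le\tau''$ for a minimum. The maximum of the last variable is the output of the recursion.

The costs occur only on the right-hand side, and they occur linearly. Duality therefore expresses the output as the minimum of $cx$ over a projection of a fixed polyhedron with at most two inequalities per operation. As this holds for every $c$, the projection is $P_{\rm pack}$ or $P_{\rm part}$. Proposition 9 applies. □

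These bounds do not determine the complexity of unrestricted algorithms. Alman and Vassilevska Williams [19] have recently beaten exhaustive search for minimum-weight cliques by a polynomial factor, so Corollary 8.1 should not be read as evidence that $2-1/D$ is the exact time exponent. It does identify an obstacle to extending Proposition 6: the same running time for packing or covering with two lengths would find a minimum-weight 5-clique in $O(q^3\log q)$ time.
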